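# Counting the Changes to the Game: Model Checking LAMB Is PSPACE-Complete, and P-Complete for an Equally Expressive Fragment

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logic for ATL Model Building (LAMB) of Galimullin, Gladyshev, Mittelmann and Motamed extends Alternating-time Temporal Logic (ATL) with state names and model updates. Their main theorem states that model checking LAMB is P-complete. We show that, with their semantics, this holds if and only if P = PSPACE: the problem is PSPACE-complete, already on one fixed model with two states. We therefore prove a restricted form of the theorem. Model checking is P-complete for a fragment that restricts only the substitutions occurring under strategic operators. This fragment is strictly more expressive than ATL and, allowing longer formulas, as expressive as LAMB. One short algorithm gives both upper bounds.

## 1 Introduction

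A designer who modifies a multi-agent system needs to know what the agents can achieve afterwards. The logic ATL [1] describes their abilities in a fixed model and has a polynomial-time model checker. Galimullin, Gladyshev, Mittelmann and Motamed [5] extend it to LAMB, whose formulas can redirect a transition, add a state, or change a proposition at a named state. Their main result is that LAMB is strictly more expressive than ATL and still has a P-complete model checking problem [5, Theorem 5.1].

**We do not prove that complexity claim at full strength, because it is false unless P = PSPACE.** The substitution $p_\alpha:=\psi$ evaluates $\psi$ at the *current* state and stores the result at the state named $\alpha$. A formula can thus make a move, record where it went, and repeat. After $n$ rounds there are $2^n$ possible records, which suffices to evaluate quantified Boolean formulas.

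Our contribution has two parts.

- Model checking is P-complete for the fragment $\mathsf{LAMB}_0$, in which a substitution under a strategic operator must have a syntactically state-independent right-hand side (Theorem 4.3). The reason is simple: each subformula occurrence is evaluated at most once. The fragment has the full expressive power of LAMB, although the translation into it may lengthen formulas exponentially (Theorem 3.1).
- Model checking the full logic is PSPACE-complete (Theorem 4.4).

Apart from the definitions, we use nothing from [5]. Our only external ingredients are the hardness of monotone circuit evaluation and of quantified Boolean formulas.

## 2 Reasoning About Strategies and Updates

### 2.1 Models

Let $Agt$ and $Act$ be non-empty finite sets of agents and actions. Let $Prop$ and $Nom$ be disjoint countably infinite sets of propositions and nominals.

**Definition 2.1 (Models).** A *model* $M=\langle S,\tau,L\rangle$ consists of a non-empty finite set $S$ of states, a transition function $\tau:S\times Act^{Agt}\to S$, and a valuation $L:Prop\cup Nom\to 2^S$. Each nominal holds at no more than one state, and each state satisfies some nominal. The size
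$$|M|=|Agt|+|Act|+|S|+|S|\,|Act|^{|Agt|}+\sum_x|L(x)|$$
is required to be finite. We write $M_s$ for $M$ with designated state $s$.

**Definition 2.2 (Strategies).** For $C\subseteq Agt$ and $A_C\in Act^C$, let $\tau(s,A_C)$ be the set of states $\tau(s,A)$ with $A$ extending $A_C$. A *strategy* for $C$ is a map $\sigma:S\to Act^C$. A *$\sigma$-play from $s$* is an infinite sequence $s_0s_1\cdots$ with $s_0=s$ and $s_{i+1}\in\tau(s_i,\sigma(s_i))$.

**Example 2.3.** The model $B$ has one agent, $S=Act=\{0,1\}$, and $\tau(s,a)=a$. The nominal $\alpha$ names state $1$, the nominal $\beta$ names state $0$, and all propositions are false.

### 2.2 Logic for ATL Model Building

**Definition 2.4 (Syntax).** Formulas and updates are given by
$$\varphi::=p\mid\alpha\mid @_\alpha\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\mathsf U\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\mathsf R\varphi\mid[\pi]\varphi,$$
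$$\pi::=(p_\alpha:=\varphi)\mid\alpha\xrightarrow{A}\beta\mid\mathsf{new}\,\alpha,$$
where $p\in Prop$, $\alpha,\beta\in Nom$, $C\subseteq Agt$ and $A\in Act^{Agt}$. The update $\mathsf{new}\,\alpha$ is the circled $\alpha$ of [5].

We use $\top,\bot,\vee$ as usual, and $|\varphi|$ is the length of $\varphi$. Operators containing $\langle\!\langle C\rangle\!\rangle$ are *strategic*. SLAMB is the fragment whose only updates are substitutions $p_\alpha:=\varphi$. HATL has no updates, and ATL also lacks nominals and $@$.

**Definition 2.5 (Semantics).** An atom $x\in Prop\cup Nom$ holds at the states in $L(x)$, and the Boolean connectives are classical. The formula $@_\alpha\psi$ holds iff $\alpha$ names a state satisfying $\psi$. A strategic formula holds at $s$ iff $C$ has a strategy $\sigma$ such that every $\sigma$-play from $s$ meets the corresponding condition:

- $\mathsf X\psi$: the state $s_1$ satisfies $\psi$.
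- $\psi\mathsf U\chi$: some $s_i$ satisfies $\chi$, and every $s_j$ with $j<i$ satisfies $\psi$.
- $\psi\mathsf R\chi$: for every $i$, either $s_i$ satisfies $\chi$ or some $s_j$ with $j\le i$ satisfies $\psi$.

The following updated models $M^\pi$ do not depend on a current state:

- $M^{p_\alpha:=\top}$ and $M^{p_\alpha:=\bot}$ replace $L(p)$ by $L(p)\cup L(\alpha)$ and $L(p)\setminus L(\alpha)$, respectively.
- $M^{\alpha\xrightarrow{A}\beta}$ sends the $A$-transition of the state named $\alpha$ to the state named $\beta$. It equals $M$ if either name is unused.
- $M^{\mathsf{new}\,\alpha}$ adds a state that satisfies only the atom $\alpha$ and whose transitions are all loops. It equals $M$ if $\alpha$ is already in use.

For the last two kinds of update, $M_s\models[\pi]\chi$ iff $M^\pi_s\models\chi$. For substitutions,
$$M_s\models[p_\alpha:=\psi]\chi\quad\text{iff}\quad
\begin{cases}M_s^{p_\alpha:=\top}\models\chi&\text{if }M_s\models\psi,\\ M_s^{p_\alpha:=\bot}\models\chi&\text{otherwise.}\end{cases}\tag{1}$$
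We write $[\![\varphi]\!]_M=\{s\in S\mid M_s\models\varphi\}$.

Clause (1) tests $\psi$ at $s$. This is the reading specified in [5] by Definition 2.9, by the explanation following it, and by line 4 of Algorithm 2.

### 2.3 Branching Substitutions

In the syntax tree, a node $[p_\alpha:=\psi]\chi$ has two children: its *right-hand side* $\psi$ and its *body* $\chi$. Call a formula *anchored* if it is a Boolean combination of $\top$, $\bot$ and formulas $@_\gamma\theta$. In any model, an anchored formula holds everywhere or nowhere.

**Definition 2.6.** A substitution node is *branching* if it lies below a strategic operator and its right-hand side is not anchored. Let $d(\varphi)$ be the largest number of branching substitutions on a root-to-leaf path of $\varphi$. Let $h(\varphi)$ be the largest number of strategic operators on such a path. The fragment $\mathsf{LAMB}_k$ consists of the formulas with $d(\varphi)\le k$.

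Thus $\mathsf{LAMB}_0$ contains HATL and allows arrow updates, new states and constant substitutions anywhere. It allows arbitrary substitutions outside strategic operators. In particular, it covers the updates of Example 2.10 and Section 3.1 of [5].

## 3 Expressivity

Two formulas are *equivalent* if they hold in the same pointed models. A language is *at least as expressive* as another if it contains an equivalent of each formula of the other.

**Theorem 3.1.** *$\mathsf{LAMB}_0$ and LAMB are equally expressive.*

*Proof.* By (1), the formula $[p_\alpha:=\psi]\chi$ is equivalent to
$$(\psi\wedge[p_\alpha:=\top]\chi)\vee(\neg\psi\wedge[p_\alpha:=\bot]\chi).$$
This holds in all models, including updated ones, so it may be applied to any subformula. Applying it from the innermost substitutions outwards leaves only the right-hand sides $\top$ and $\bot$. ∎

The next argument is a one-agent version of the proof of [5, Theorem 4.2].

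**Theorem 3.2.** *$\mathsf{LAMB}_0$ and LAMB are strictly more expressive than HATL, and hence than ATL.*

*Proof.* Both languages contain HATL. Obtain $B'$ from $B$ by exchanging the two actions, so that $\tau'(s,a)=1-a$. The exchange is a bijection on strategies that preserves their plays. Hence $B_1$ and $B'_1$ satisfy the same HATL formulas. However, the $\mathsf{LAMB}_0$ formula $[\alpha\xrightarrow{0}\alpha]\langle\!\langle\emptyset\rangle\!\rangle\mathsf X\alpha$ is true in $B_1$ and false in $B'_1$. ∎

## 4 Model Checking

The model checking problem asks whether $M_s\models\varphi$. The input consists of $\varphi$, $s$ and $M$, including its agents and actions.

### 4.1 The Algorithm

Strategic operators are handled by the usual ATL iteration [1]. We include the proof for completeness.

**Lemma 4.1.** *The truth set of a strategic formula can be computed from $M$ and the truth sets of its operands in time polynomial in $|M|$.*

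*Proof.* The set $Pre(Z)=\{s\mid\exists A_C:\tau(s,A_C)\subseteq Z\}$ can be read off the transition table in polynomial time. For $\mathsf X\psi$, the answer is $Pre([\![\psi]\!]_M)$.

Put $(K,G)=([\![\psi]\!]_M,[\![\chi]\!]_M)$ for $\psi\mathsf U\chi$, and exchange the two sets for $\psi\mathsf R\chi$. The $\mathsf U$ condition asks a play to reach $G$ with all earlier states in $K$. The $\mathsf R$ condition additionally accepts plays that stay in $K$ forever. Iterate the monotone map
$$Z\mapsto G\cup(K\cap Pre(Z)),$$
starting from $\emptyset$ for $\mathsf U$ and from $S$ for $\mathsf R$. Within $|S|$ rounds it reaches a fixed point $W$.

Each state of $W\setminus G$ lies in $K$, and from it $C$ can force the next state into $W$. For $\mathsf U$, it can force a state that entered the iteration earlier. These choices form a strategy that succeeds from all of $W$.

Conversely, fix any strategy. A state outside $W$ is not in $G$. If it is in $K$, the strategy permits a successor outside $W$, and for $\mathsf R$ one that left the iteration earlier. Following these successors, we either leave $K$ without having met $G$ or, only in the case of $\mathsf U$, avoid $G$ forever. The strategy therefore fails, so $W$ is the required set. ∎

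(For the more common definition of $\mathsf R$, with $j<i$, replace $G$ by $G\cap K$. All our results hold for that definition too.)

**Algorithm 1.** For $V\subseteq S$, the procedure $\mathrm{MC}(M,V,\varphi)$ returns the set below. A call with $V=\emptyset$ is skipped and given the value $\emptyset$.

| Case for $\varphi$ | Return |
|---|---|
| atom $x$ | $V\cap L(x)$ |
| $\neg\psi$ | $V\setminus\mathrm{MC}(M,V,\psi)$ |
| $\psi\wedge\chi$ | $\mathrm{MC}(M,V,\psi)\cap\mathrm{MC}(M,V,\chi)$ |
| $@_\alpha\psi$ | $V$ if $\mathrm{MC}(M,L(\alpha),\psi)\ne\emptyset$, and $\emptyset$ otherwise |
| strategic | $V$ intersected with the set from Lemma 4.1, using one call $\mathrm{MC}(M,S,\psi)$ for each operand $\psi$ |
| $[\pi]\chi$, with $\pi$ not a substitution | $\mathrm{MC}(M^\pi,V,\chi)$ |
| $[p_\alpha:=\psi]\chi$ | $\mathrm{MC}(M^{p_\alpha:=\top},T,\chi)\cup\mathrm{MC}(M^{p_\alpha:=\bot},V\setminus T,\chi)$, where $T=\mathrm{MC}(M,V,\psi)$ is computed once |

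Updates never delete states, so all calls are well defined. Each row restates a semantic clause or Lemma 4.1, with the last row being (1). By induction on $\varphi$, for all $M$ and $V$,
$$\mathrm{MC}(M,V,\varphi)=V\cap[\![\varphi]\!]_M.$$
Hence $\mathrm{MC}(M,\{s\},\varphi)$ decides whether $M_s\models\varphi$.

**Lemma 4.2.** *Let $N=|S|+|\varphi|$. The run of $\mathrm{MC}(M,\{s\},\varphi)$ uses polynomial space and time*
$$\min\{2^{d(\varphi)},N^{h(\varphi)}\}\cdot(|M|+|\varphi|)^{O(1)}.$$

*Proof.* An update adds at most one state, its transitions and one label. Every model in the run thus has at most $N$ states and size at most $(|\varphi|+1)|M|$. Each call does polynomial work apart from its recursive calls. The recursion depth is at most $|\varphi|$, which gives the space bound. It remains to count the calls at each node of the syntax tree.

A call invokes each child at most once, except that a substitution invokes its body twice when $\emptyset\ne T\ne V$. This exception cannot occur if the right-hand side is anchored. Nor can it occur outside all strategic operators, where $V$ is a singleton. Along a path, the number of calls therefore grows only at branching substitutions, where it at most doubles. So each node receives at most $2^{d(\varphi)}$ calls.

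For the other bound, let the *weight* of a node be the sum of $|V|$ over its calls. This is at least the number of calls, and the root has weight $1$. Passing from a strategic node to a child multiplies the weight by at most $N$. No other step increases it, since $|L(\alpha)|\le1\le|V|$ and $|T|+|V\setminus T|=|V|$. So each node receives at most $N^{h(\varphi)}$ calls. ∎

**Theorem 4.3.** *For every fixed $k\ge0$, model checking $\mathsf{LAMB}_k$ is P-complete. For every fixed $k\ge1$, so is model checking the LAMB formulas with $h(\varphi)\le k$.*

*Proof.* Membership in P follows from Lemma 4.2.

For hardness, evaluating a circuit of binary AND and OR gates on given inputs is P-complete under logspace reductions [7]. Take the nodes of the circuit as states, each with its own nominal, and use two agents and two actions. At an OR gate, agent 1 chooses which argument to move to. At an AND gate, agent 2 chooses. Inputs loop, and $p$ holds exactly at the true inputs. This model is computable in logarithmic space.

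If agent 1 chooses a true argument at each true OR gate, every play from a true node reaches a true input. From a false node, every strategy of agent 1 permits a play through false nodes only. Hence the output is true iff it satisfies $\langle\!\langle\{1\}\rangle\!\rangle\top\mathsf U p$, a formula with $d=0$ and $h=1$. ∎

**Remark 1.** Theorem 4.3 has two consequences for the unrestricted syntax. First, every *fixed* LAMB formula can be checked in time polynomial in $|M|$. Second, suppose (1) is changed to test $\psi$ at the state named $\alpha$. The changed substitution is our $p_\alpha:=@_\alpha\psi$, which gives a linear-size translation into $\mathsf{LAMB}_0$. Under that changed semantics, model checking the whole language is P-complete.

### 4.2 The Full Logic

**Theorem 4.4.** *Model checking LAMB and SLAMB is PSPACE-complete. Hardness holds on the fixed model $B$, for formulas without $\mathsf U$ and $\mathsf R$.*

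*Proof.* Membership follows from Lemma 4.2. For hardness, we reduce from the PSPACE-complete problem of deciding the truth of
$$\Psi=Q_1x^1\cdots Q_nx^n\,\Phi(x^1,\dots,x^n),$$
where $Q_i\in\{\exists,\forall\}$, the variables are distinct, and $\Phi$ is Boolean [9]. Regard the $x^i$ as propositions. Let $C_i=Agt$ if $Q_i=\exists$, and $C_i=\emptyset$ otherwise. Define
$$\varphi_n=@_\alpha\Phi,\qquad\varphi_{i-1}=\langle\!\langle C_i\rangle\!\rangle\mathsf X\,[x^i_\alpha:=\alpha]\,\varphi_i\quad(1\le i\le n).$$
The SLAMB formula $\varphi_0$ has length $O(|\Psi|)$ and is computable in logarithmic space.

For $b\in\{0,1\}^i$, let $B^b$ be $B$ with $x^1,\dots,x^i$ given the values $b_1,\dots,b_i$ at state $1$. We show by downward induction on $i$ that, for both $s\in\{0,1\}$,
$$B^b_s\models\varphi_i\quad\text{iff}\quad Q_{i+1}x^{i+1}\cdots Q_nx^n\,\Phi(b,x^{i+1},\dots,x^n)\text{ is true}.\tag{2}$$

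For $i=n$, this is the meaning of $@_\alpha\Phi$.

Assume (2) for $i$, and let $b\in\{0,1\}^{i-1}$. The successors of $s$ are exactly $0$ and $1$, so $\langle\!\langle C_i\rangle\!\rangle\mathsf X$ applies the quantifier $Q_i$ to the next state $c\in\{0,1\}$. The truth value of $\alpha$ at state $c$ is $c$. The substitution executed there thus turns $B^b$ into $B^{bc}$. Consequently,
$$B^b_s\models\varphi_{i-1}\quad\text{iff}\quad Q_i\,c\in\{0,1\}:\ B^{bc}_c\models\varphi_i,$$
and (2) follows for $i-1$.

At $i=0$ we obtain that $B_0\models\varphi_0$ iff $\Psi$ is true. ∎

**Corollary 4.5.** *Model checking LAMB is P-complete if and only if P = PSPACE.*

*Proof.* The problem is P-hard by Theorem 4.3. By Theorem 4.4, it lies in P exactly when P = PSPACE. ∎

**Remark 2.** The reduction locates the gap in [5, Section 5], where the analysis bounds the number of models visited by $|\varphi|$. On $\varphi_0$, the algorithm given there evaluates $\Phi$ in all $2^n$ distinct models $B^b$ with $b\in\{0,1\}^n$. That bound therefore fails unconditionally, and caching results does not restore it.

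**Remark 3.** The bounded synthesis problem asks whether some update sequence within a given size bound makes a goal formula true. Its NP upper bound [5, Proposition 3.2] relies on polynomial-time model checking. With arbitrary LAMB goals, the problem is PSPACE-hard.

To see this, note that the proof of (2) uses only that $\alpha$ names $1$ and that both $0$ and $1$ have successor set $\{0,1\}$. Let $\rho$ be the sequence of four arrow updates that sets the transitions of these states to those of $B$. Updates never move existing names. After any update sequence on $B_0$, the goal $[\rho]\varphi_0$ therefore holds iff $\Psi$ is true. Taking the size of $\rho$ as the bound completes the reduction.

## 5 Related Work

*Strategic reasoning.* Algorithm 1 extends the ATL labelling algorithm [1], with updated models built as in [5]. The case split in Theorem 3.1 is a variant of the one in the corrected proof of [5, Theorem 4.1]. That correction, prompted by Stéphane Demri, also concerns the locality of substitutions.

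The closest lower bound is in the appendix of [5]. It proves PSPACE-completeness after *adding* a choice operator $[\pi\cup\pi']$, and it already stores a truth assignment by substitutions at a named state. Theorem 4.4 shows that a next-time move can supply the choice. We know of no earlier statement of this lower bound for LAMB itself.

*Nominals and memory.* Moving to one of two states and remembering the outcome is a standard way to simulate a Boolean quantifier, and we claim no novelty for it. Related PSPACE-completeness results are due to Franceschet and de Rijke for hybrid logics with binders [4], and to Areces, Figueira, Gorín and Mera for memory logics [2]. In our reduction, a substitution acts as a one-bit binder.

*Other dynamic logics.* Galimullin, Grosinger and Mittelmann [6] use global labelling to show that model checking is P-complete for ATL with granting and revoking of actions. Their updated models do not depend on the state of evaluation, so the difficulty found here does not arise. Catta, Galimullin and Mittelmann [3] obtain PSPACE-completeness for logics of strategic edge removal and of strategic edge addition. De Haan and van de Pol [8] study which restrictions make model checking tractable in dynamic epistemic logic.

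## 6 Discussion & Conclusion

The expressivity claim in the main result of [5] stands, while its complexity claim is equivalent to P = PSPACE. The hardness comes from repeatedly alternating strategic operators with substitutions that read the current state. Bounding the nesting of either restores polynomial time. The fragment $\mathsf{LAMB}_0$ does so without losing expressive power. By Theorems 4.3 and 4.4, however, no equivalence-preserving translation from LAMB into it runs in polynomial time unless P = PSPACE.
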